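# Hybrid Message Passing, Noncommutative Rank, and Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid generalized approximate message passing (HyGAMP) divides the edges of a graphical model into strong and weak ones and reports a covariance for each vector-valued variable. This paper asks how many independent measurements the algorithm believes it has, and how far this count can be from the truth. For a linear Gaussian model with vanishing noise, the count is the noncommutative rank of the blocks of the mixing matrix, for every partition of the edges. The directions left uncertain form the smallest maximally shrunk subspace. Our main result is that every real block matrix whose factor graph has no cycle of length at most $4t$ has rank at least $t/(t+1)$ times its noncommutative rank. No assumption is made on entries, degrees or block sizes. The constant is optimal for $t=1,2$, and its distance from one is optimal within a factor of two for all $t$. For integer blocks, we also show that the covariance recursion finds the noncommutative rank in $O(N^2\log(2a))$ iterations, where $N$ is the number of unknowns and $a$ bounds the squared row norms. In the worst case, no partition improves this order.

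## I. Introduction

Message-passing algorithms return error bars along with their estimates. In a linear Gaussian model, loopy belief propagation (BP) has the correct means whenever it converges, but its variances are generally incorrect [3]. The quality of the approximation at a fixed point is therefore a question about covariances.

The HyGAMP algorithm of Rangan, Fletcher, Goyal, Byrne and Schniter [1] combines BP on *strong* edges with the approximations of GAMP [2] on *weak* edges. Its nodes are vectors, so each edge carries a matrix. The user chooses both the partition of the edges and the grouping of scalars into nodes. It is natural to ask how these choices affect what the algorithm believes it has learned. With $N$ standard Gaussian unknowns and noiseless measurements $Ax$, the true total posterior variance is $N-\operatorname{rank}A$. What does HyGAMP put in place of $\operatorname{rank}A$, and how wrong can it be?

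We show that it uses the *noncommutative rank* $r$ of the blocks, whatever the partition. For scalar nodes, $r$ is the size of a maximum matching in the factor graph. We then prove that, if this graph has girth $g$,

$$
\Big(1-\frac1{\lceil g/4\rceil}\Big)\,r\;\le\;\operatorname{rank}A\;\le\;r \tag{1}
$$

for all real blocks. Inequality (1) mentions no algorithm, but its proof uses two runs of BP. The fixed point of the first run supplies a prior under which the second run is accurate before it meets a cycle. We also bound the effect of the partition at positive noise and determine the worst-case number of iterations for integer blocks.

Several parts of this picture have predecessors. Convergence of the variances at fixed positive noise is known for vector BP [4] and for GAMP [5]. With only weak edges, the fixed point solves a matrix Dyson equation [6]. With only strong edges, it describes a resolvent on the universal cover. Kernel dimensions of the corresponding infinite operators are governed by the theorems of Mai, Speicher and Yin [7] and Linnell [8]. The appearance of $r$ is a message-passing form of those theorems, although our proof is finite-dimensional and does not use them.

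Noncommutative rank is computable in polynomial time [11], [12]. The all-weak recursion is a regularized form of the operator scaling of Gurvits [10], and Franks, Soma and Goemans [13] use another modification of operator scaling to find the smallest shrunk subspace. Hoffmann, Mai and Speicher [9] compute the rank by iterating the Dyson equation, with an exponential a priori iteration bound. Our bound is polynomial and also covers BP and all hybrids.

The closest results to (1) are Lück approximation theorems for covers of one fixed system [14]–[16] and asymptotic rank formulas for random sparse patterns [17], [18]. Rescaling a matrix in order to bound its rank is the idea behind the design-matrix bounds of [19], [20], whose second-moment method reaches the constant $1/2$ in (1). We know of no earlier bound that tends to one with the girth uniformly over graphs and entries.

## II. Gaussian Problems with Linear Mixing

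Let $x_j\in\mathbb R^{n_j}$ and $w_i\in\mathbb R^{m_i}$ be independent standard Gaussian vectors, and observe

$$
y_i=\sum_j A_{ij}x_j+\sqrt\nu\,w_i,\qquad \nu>0. \tag{2}
$$

Put $N=\sum_j n_j$ and $M=\sum_i m_i$, and let $A$ be the real $M\times N$ matrix with blocks $A_{ij}$. The factor graph has an edge $e=(i,j)$, with block $A_e=A_{ij}$, whenever $A_{ij}\ne0$. A partition is specified by its set $S$ of strong edges. We set $\theta_e=1$ for $e\in S$ and $\theta_e=0$ otherwise. The notation $e\sim j$ means that $e$ is incident to $j$.

We run sum-product HyGAMP with scale factor one, starting from the priors and from flat measurement messages. All messages are Gaussian, and the covariances evolve independently of the data as follows.

**Algorithm 1: HyGAMP covariance recursion.**

0) *Initialization:* Set $t=0$ and $J_e(-1)=0$.

1) *Variable node update:* For each $j$ and $e\sim j$, compute
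$$
Q_j(t)=\Big(I+\sum_{e'\sim j}J_{e'}(t-1)\Big)^{-1},\qquad
X_e(t)=\big(Q_j(t)^{-1}-\theta_eJ_e(t-1)\big)^{-1},
$$
and set $K_e(t)=A_eX_e(t)A_e^{\mathsf T}$.

2) *Factor node update:* For each $i$ and $e\sim i$, compute
$$
P_i(t)=\nu I+\sum_{e'\sim i}K_{e'}(t),\qquad
Y_e(t)=\big(P_i(t)-\theta_eK_e(t)\big)^{-1},
$$
and set $J_e(t)=A_e^{\mathsf T}Y_e(t)A_e$. Increase $t$ and repeat from Step 1.

In the notation of [1], $Q_j$ is $Q^x_j$, and $Q_i^p$ is the sum of $K_e$ over the weak edges at $i$. Gaussian conditioning gives the weak sum $z_i$ the covariance $Q_i^p-Q_i^pP_i^{-1}Q_i^p$. Hence $Q_i^s=P_i^{-1}$, a formula that we also use when $Q_i^p$ is singular. A strong factor-to-variable message has precision $A_e^{\mathsf T}(P_i-K_e)^{-1}A_e$. These are the two cases of Step 2.

The total variance reported by the algorithm is

$$
D(t,\nu)=\sum_j\operatorname{tr}Q_j(t).
$$

We write $D_S$ when the partition matters. Nothing below asserts that the means converge.

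### A. Conventions

Algorithm 1 also makes sense with parallel edges, zero blocks, nodes of dimension zero, and arbitrary $\theta_e\in[0,1]$. Theorems 1, 2 and 4 allow parallel edges, and the proofs use the other extensions. The symbol $\preceq$ denotes the semidefinite order, and logarithms are natural.

## III. Motivating Examples

*Strong versus weak edges.* Take one scalar measurement of $c_1x_1+c_2x_2$, with $c_1,c_2>0$, and let $\nu\to0$. The limiting variances $(Q_1,Q_2)$ are

$$
\frac{(c_2^2,\;c_1^2)}{c_1^2+c_2^2}\quad\text{with strong edges},\qquad
\frac{(c_2,\;c_1)}{c_1+c_2}\quad\text{with weak edges}.
$$

The partition changes the individual variances, but their sum is one in both cases.

*Scalar versus vector components.* Let $A$ be the $2\times2$ all-ones matrix, so that the true noiseless total variance is one. By Theorem 1 below, HyGAMP with scalar nodes reports zero under every partition. If the two unknowns form a single node, it reports one. A possible benefit of vector components is raised in [1, Sec. VI-B]. In this Gaussian example, grouping repairs an error that no choice of strong edges can repair.

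## IV. Review of Noncommutative Rank

For a family $U=(U_j)$ of subspaces $U_j\subseteq\mathbb R^{n_j}$, let $V_i=\sum_{e=(i,j)}A_eU_j$, where the sum runs over the edges at $i$. Define

$$
\operatorname{def}(U)=\sum_j\dim U_j-\sum_i\dim V_i,\qquad
\delta=\max_U\operatorname{def}(U),\qquad r=N-\delta. \tag{3}
$$

The function $\operatorname{def}$ is supermodular, so its maximizers are closed under intersection. We denote the smallest maximizer by $U^*$.

Since $A$ maps $\bigoplus U_j$ into $\bigoplus V_i$, we have $\operatorname{rank}A\le r$. The same holds after multiplying each block by any scalar. For scalar nodes, Hall's theorem identifies $r$ with the maximum matching size.

Let $\widehat A_e$ be the $M\times N$ matrix obtained by padding $A_e$ with zeros, and form the pencil $\sum_e\xi_e\widehat A_e$ in noncommuting variables $\xi_e$. We use two published facts.

**Fact 1** ([21]; see also [11], [12]). The rank of this pencil over the free skew field, called its noncommutative rank, equals
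$$
N-\max_{W\subseteq\mathbb R^N}\Big(\dim W-\dim\sum_e\widehat A_eW\Big).
$$
It is unchanged by extending scalars to $\mathbb C$.

Replacing $W$ by the direct sum of its projections to the nodes leaves $\sum_e\widehat A_eW$ unchanged. Thus the noncommutative rank is the number $r$ in (3). Because it is a rank over a skew field, some $r\times r$ submatrix $\sum_e\xi_eB_e$ has noncommutative rank $r$.

**Fact 2.** For such a square pencil of full noncommutative rank, the capacity
$$
\operatorname{cap}=\inf_{Z\succ0}\frac{\det\sum_eB_eZB_e^{\mathsf T}}{\det Z}
$$
is positive [10]. If the $B_e$ have integer entries, then $\operatorname{cap}\ge1$ [22, Theorem 1.3].

The case $r=0$ occurs only when all blocks vanish, and we exclude it.

## V. The Effect of the Partition

**Theorem 1.** *For any real blocks and any partition, $Q_j(t)$ has a limit $Q_j^*$ as $t\to\infty$ and $\nu\to0$, jointly or in either order. It satisfies*

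$$
\sum_j\operatorname{tr}Q_j^*=N-r,\qquad \operatorname{range}Q_j^*=U_j^*.
$$

Thus the partition can redistribute the limiting variance, but it changes neither the total nor the directions that carry it. At positive noise its effect obeys an area bound.

**Theorem 2.** *For any real blocks, any $S\subseteq S'$ and any $\nu>0$,*

$$
0\le\int_\nu^\infty\big[D_S(\infty,s)-D_{S'}(\infty,s)\big]\frac{ds}{s}\le r.
$$

*The upper bound is approached by $A=(1)$ as $\nu\to0$.*

For the true posterior, integrating $N$ minus the total variance in this way gives twice the mutual information. Promoting edges therefore never lowers the mutual information implied by HyGAMP, and raises it by at most $r/2$ nats.

The identification of the uncertain directions extends beyond Gaussian models.

**Corollary 1.** *Let $0<\alpha\le\beta$. In (2), replace the priors by densities whose negative logarithms have Hessians between $\alpha I$ and $\beta I$. Do the same for the noise, with bounds $\alpha I/\nu$ and $\beta I/\nu$. For all data and all $t$, sum-product HyGAMP with the same initialization satisfies*

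$$
\beta^{-1}Q_j(t)\preceq Q^x_j(t)\preceq\alpha^{-1}Q_j(t).
$$

*Hence the reported variance of $v^{\mathsf T}x_j$ tends to zero as $t\to\infty$ and $\nu\to0$ if and only if $v\perp U_j^*$.*

These three statements are proved in Appendix A.

## VI. Application to Matrices Without Short Cycles

### A. The Rank Bound

By Theorem 1, HyGAMP understates the noiseless total variance by exactly $r-\operatorname{rank}A$. Our main result bounds this error by a fraction of $r$ that depends only on the girth.

**Theorem 3.** *Let $t\ge1$, and let $A$ be a real block matrix whose factor graph has no cycle of length at most $4t$. Then*

$$
\operatorname{rank}A\ge\frac{t}{t+1}\,r.
$$

The proof, in Appendix B, uses the fact that the rank does not depend on the prior. We take the all-strong fixed point and add a fraction $1/(t+1)$ of each node's incoming precision to its prior. Each BP iteration in the new model recovers at least another such fraction. After $t$ iterations the full precision has been recovered, and the computation is still exact because it has met no cycle.

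For scalar nodes, the theorem says that the rank is at least $t/(t+1)$ times the maximum matching size of the support, however the nonzero entries are chosen. This scalar statement holds over every field of characteristic zero. To see this, embed the entries in $\mathbb C$ and replace each by its real $2\times2$ representation. The rank doubles, and keeping only the blocks of a matching shows that $r$ is at least twice the matching size.

A few short cycles do little harm. If deleting variable nodes of total dimension $b$ removes all cycles of length at most $4t$, then $\operatorname{rank}A\ge t(r-b)/(t+1)$, because deleting a column lowers $r$ by at most one. Consequently, for graphs with bounded node dimensions and $o(N)$ cycles of each fixed length,

$$
\operatorname{rank}A=r-o(N),
$$

even when the entries are chosen adversarially after the graph is known.

### B. Sharpness and Comparison

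For every prime power $q$ there are generalized quadrangles and generalized hexagons of order $(q,q)$. Their point–line incidence matrices have the following parameters [27, Sec. 6.5].

| Geometry | Girth | $t$ | Size $N$ | Nullity |
|---|---|---|---|---|
| Quadrangle | 8 | 1 | $(q+1)(q^2+1)$ | $q(q^2+1)/2$ |
| Hexagon | 12 | 2 | $(q+1)(q^4+q^2+1)$ | $q(q^4+q^2+1)/3$ |

The incidence graphs are regular, so $r=N$. As $q\to\infty$, the ratio $\operatorname{rank}A/r$ tends to $t/(t+1)$. The constant is therefore optimal for $t=1,2$.

For general $t$, the identity minus a cyclic shift of order $2t+1$ has girth $4t+2$ and ratio $1-1/(2t+1)$. The worst relative defect thus lies between $1/(2t+1)$ and $1/(t+1)$.

For comparison, the quantitative form of Lück approximation in [15] concerns covers of a fixed integer system. It gives defect $O(1/\log g)$ in general, or a power of $g$ whose exponent depends on the spectrum of that system. The theorem for arbitrary complex coefficients [16] is qualitative. Theorem 3 gives at most $4/g$ for all systems at once.

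## VII. Application to Noncommutative Rank Computation

### A. Number of Iterations

Suppose that the blocks have integer entries. Let $a\ge1$ bound every diagonal entry of every matrix $\sum_{e\sim i}A_eA_e^{\mathsf T}$, and put $\Lambda=2+\log a$.

**Theorem 4.**

*(a) For integer blocks, every partition, every $t\ge1$ and $0<\nu\le a\exp(-\sqrt{\Lambda t})$,*

$$
0\le D(t,\nu)-(N-r)\le3r\sqrt{\Lambda/t}.
$$

*In particular, $r=N-\lfloor D(t,\nu)\rfloor$ once $t>9r^2\Lambda$.*

*(b) There is an absolute constant $c>0$ with the following property. For all integers $\ell\ge2$ and $b\ge1$, there is an integer matrix with scalar nodes, $r=N=5\ell$ and $a=5(1+b^2)$, such that $D(t,\nu)\ge1$ for every partition, every $\nu>0$ and every $t<cN^2\Lambda$.*

The proof is in Appendix C.

### B. Comparison with the Dyson Iteration

Any integer pencil can be placed on two nodes joined by parallel edges. Taking $t=\lfloor9N^2\Lambda\rfloor+1$ and $\log(1/\nu)=O(N\Lambda)$ then determines its noncommutative rank in one run.

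For symmetric coefficients and weak edges, this is the iteration of [9] at the spectral parameter $\mathrm i\sqrt\nu$, started from zero. The guarantee in [9] allows exponentially many steps and certifies only whether the rank is full, so that other ranks require enlarged pencils. Theorem 4 removes both limitations. It counts iterations in exact arithmetic, and we do not claim a better running time than the algorithms of [11]–[13].

## VIII. Conclusions

In a linear Gaussian model with vanishing noise, HyGAMP counts measurements by noncommutative rank. The count depends on the grouping of variables and not on the partition of edges. On graphs of girth $g$, its worst relative error has order $1/g$, uniformly over entries, degrees and block sizes. The optimal constant in Theorem 3 for $t\ge3$ remains open.

## Appendix A: Analysis of the Covariance Recursion

### A. Preliminary Lemmas

Throughout this subsection, $\theta_e\in[0,1]$ is arbitrary. Matrices without a time argument denote the fixed point.

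**Lemma 1.** *The matrices $Q_j(t),X_e(t),K_e(t),P_i(t)$ decrease with $t$, and $Y_e(t),J_e(t)$ increase. They converge to the unique fixed point with all $X_e\succ0$. This fixed point depends smoothly on $\nu>0$, on $\theta$ and on the blocks.*

*Proof.* The two updates have the form
$$
Y_e=(\nu I+L_e(X))^{-1},\qquad X_e=(I+L'_e(Y))^{-1},
$$
where $L_e$ and $L'_e$ are linear and preserve semidefiniteness. Both updates reverse the order, so their composition $F$ preserves it. Since $X(1)\preceq I=X(0)$, the iterates are monotone. The bound $Y_e\preceq I/\nu$ keeps $X$ uniformly positive definite, so the iterates converge to a fixed point.

Choose $b$ with $L_e(I)\preceq bI$ for all $e$, and put $\kappa=b/(\nu+b)<1$. For $0\prec X\preceq I$ we have $L_e(X)\preceq\kappa(\nu I+L_e(X))$. It follows that
$$
F(cX)\preceq\big(1+\kappa(c-1)\big)F(X)\qquad(c\ge1). \tag{4}
$$
Every fixed point is at most $I$. If $X,X'$ are fixed points and $c\ge1$ is least with $X'\preceq cX$, then (4) forces $c=1$. By symmetry, $X=X'$.

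The derivative $F'$ at the fixed point preserves semidefiniteness, and (4) gives $F'[X]\preceq\kappa X$. Its spectral radius is therefore at most $\kappa$, and the implicit function theorem gives smoothness. ∎

**Lemma 2.** *Consider two systems on the same graph with the same $\theta$, the second marked by primes. Suppose that matrices $C_j,G_i$ satisfy*
$$
A_eC_j=G_iA'_e\quad(e=(i,j)),\qquad C_j^{\mathsf T}C_j\preceq I,\qquad \nu'G_iG_i^{\mathsf T}\preceq\nu I.
$$
*Then $Q_j(t)\succeq C_jQ'_j(t)C_j^{\mathsf T}$ for all $t$.*

*Proof.* For positive definite $H,H'$, the inequalities $CH'C^{\mathsf T}\preceq H$ and $C^{\mathsf T}H^{-1}C\preceq H'^{-1}$ are equivalent, since both say that $\|H^{-1/2}CH'^{1/2}\|\le1$.

Assume $C_j^{\mathsf T}J_e(t-1)C_j\preceq J'_e(t-1)$, which holds at $t=0$. Step 1 and the equivalence give the assertion at time $t$, together with $C_jX'_e(t)C_j^{\mathsf T}\preceq X_e(t)$. Hence $G_iK'_e(t)G_i^{\mathsf T}\preceq K_e(t)$. Step 2 and the equivalence give $G_i^{\mathsf T}Y_e(t)G_i\preceq Y'_e(t)$. Therefore $C_j^{\mathsf T}J_e(t)C_j\preceq J'_e(t)$. ∎

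Taking $C_j=I$ shows that $Q_j(t)$ increases when the noise increases or when scalar rows are deleted. Monotonicity in both $t$ and $\nu$ proves the existence of $Q_j^*$.

**Lemma 3.** *Let $R(\nu)=N-D(\infty,\nu)$. Then*
$$
R(\nu)=\sum_{e=(i,j)}\operatorname{tr}(Q_jJ_e)=\sum_{e=(i,j)}\operatorname{tr}(P_i^{-1}K_e)=M-\nu\sum_i\operatorname{tr}P_i^{-1}, \tag{5}
$$
*and for $t\ge1$,*
$$
D(t,\nu)-D(\infty,\nu)\le\frac1t\sum_i\log\det\Big(I+\frac1\nu\sum_{e\sim i}A_eA_e^{\mathsf T}\Big). \tag{6}
$$

*Proof.* The identity
$$
(X^{-1}+\theta A^{\mathsf T}YA)^{-1}A^{\mathsf T}Y=XA^{\mathsf T}(Y^{-1}+\theta AXA^{\mathsf T})^{-1}
$$
and the inequality $K_e(t+1)\preceq K_e(t)$ give
$$
\begin{aligned}
\operatorname{tr}\big(Q_j(t+1)J_e(t)\big)
&=\operatorname{tr}\big[(Y_e(t)^{-1}+\theta_eK_e(t+1))^{-1}K_e(t+1)\big]\\
&\ge\operatorname{tr}\big(P_i(t)^{-1}K_e(t+1)\big).
\end{aligned}
$$
Summing over edges yields
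$$
N-D(t+1,\nu)\ge\sum_i\operatorname{tr}\big[P_i(t)^{-1}(P_i(t+1)-\nu I)\big].
$$
At the fixed point there is equality, which proves (5). Subtracting from (5) and using $P_i(t)^{-1}\preceq P_i^{-1}$, we obtain
$$
D(t+1,\nu)-D(\infty,\nu)\le\sum_i\operatorname{tr}\big[I-P_i(t)^{-1}P_i(t+1)\big]
\le\sum_i\log\frac{\det P_i(t)}{\det P_i(t+1)}.
$$
The right side telescopes. Since $D$ decreases with $t$ and $P_i(t)\succeq\nu I$, this proves (6). ∎

Now fix a family $U$. In Lemma 2, let the primed blocks be the restrictions $U_j\to V_i$ in orthonormal bases, and let $C_j,G_i$ be the inclusions. By (5), the primed total variance is at least $\operatorname{def}(U)$ at every time. If $\Pi_j$ is the orthogonal projection onto $U_j^\perp$, it follows that
$$
0\le\sum_j\operatorname{tr}(\Pi_jQ_j(t))
\le\sum_j\operatorname{tr}\big(Q_j(t)-C_jQ_j'(t)C_j^{\mathsf T}\big)
\le D(t,\nu)-\operatorname{def}(U). \tag{7}
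$$
In particular, $D(t,\nu)\ge\delta$ and $R(\nu)\le r$.

### B. Proof of Theorem 2

We interpolate between the Bethe free energy [23] and the GAMP energy [24], in the manner of fractional BP [25]. The resulting comparison is a matrix analogue of the one between Bethe and Sinkhorn permanents; see [26].

Treat $X_e,Y_e\succ0$ as independent variables, with $K_e=A_eX_eA_e^{\mathsf T}$ and $J_e=A_e^{\mathsf T}Y_eA_e$. Consider
$$
\sum_j\log\det\Big(I+\sum_{e\sim j}J_e\Big)
+\sum_i\log\det\Big(I+\frac1\nu\sum_{e\sim i}K_e\Big)
-\sum_e\frac{\log\det(I+\theta_eX_eJ_e)}{\theta_e}, \tag{8}
$$
where the last summand means $\operatorname{tr}(X_eJ_e)$ at $\theta_e=0$. The gradients in $X_e$ and $Y_e$ are
$$
A_e^{\mathsf T}\big[P_i^{-1}-(Y_e^{-1}+\theta_eK_e)^{-1}\big]A_e,\qquad
A_e\big[Q_j-(X_e^{-1}+\theta_eJ_e)^{-1}\big]A_e^{\mathsf T}.
$$
Both vanish at the fixed point. Let $\Phi_\theta(\nu)$ be the value of (8) there. By Lemma 1, its derivatives in the parameters can be computed with $X,Y$ held fixed.

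In particular, (5) gives $-\nu\,\partial_\nu\Phi_\theta=R$. Since $X_e\preceq I$ and $Y_e\preceq I/\nu$, we have $\Phi_\theta(\nu)\to0$ as $\nu\to\infty$. Thus
$$
\Phi_\theta(\nu)=\int_\nu^\infty R(s)\,\frac{ds}s. \tag{9}
$$

If $z$ runs over the eigenvalues of $X_eJ_e$, then $p=z/(1+\theta_ez)$ runs over those of $Q_jJ_e$. These lie in $[0,1)$ because $0\preceq J_e\prec Q_j^{-1}$. Therefore
$$
\frac{\partial\Phi_\theta}{\partial\theta_e}
=\sum_p\frac{-\log(1-\theta_ep)-\theta_ep}{\theta_e^2}
=\sum_p\sum_{k\ge2}\frac{\theta_e^{k-2}p^k}{k}.
$$
This is nonnegative and at most $\operatorname{tr}(Q_jJ_e)\sum_{k\ge2}\theta_e^{k-2}/k$.

Raise all $\theta_e$ with $e\in S'\setminus S$ together from zero to one. By (5) and $R\le r$, the increase of $\Phi$ lies between zero and
$$
r\sum_{k\ge2}\frac1{k(k-1)}=r.
$$
Together with (9), this proves the two inequalities.

For $A=(1)$, a strong edge gives $\Phi=\log(1+1/\nu)$. A weak edge gives $Q^2+\nu Q=\nu$ and
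$$
\Phi=-\log Q+Q-1+\log(1+Q/\nu)=\log(1/\nu)-1+o(1).
$$
The difference tends to $1=r$. ∎

### C. Proof of Theorem 1

First take all edges weak, and let $Q$ be block diagonal with blocks $Q_j$. Then
$$
\Phi_0(\nu)=-\log\det Q+\operatorname{tr}Q-N+\log\det\Big(I+\frac1\nu\sum_e\widehat A_eQ\widehat A_e^{\mathsf T}\Big).
$$
Order the scalar coordinates so that the $r$ columns of the submatrix in Fact 2 come first, and let $Z=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$. We have
$$
Q\succeq\operatorname{diag}(Z,0),\qquad \det Q=\det Z\det Q_{22},\qquad
\operatorname{tr}Q\ge N-r+\log\det Q_{22}.
$$
So the first three terms of $\Phi_0$ sum to at least $-\log\det Z-r$. The determinant of a matrix that is at least $I$ dominates each of its principal minors. Hence the last term is at least $\log\det(\nu^{-1}\sum_eB_eZB_e^{\mathsf T})$. Using Theorem 2, we conclude that for every partition
$$
\Phi_\theta(\nu)\ge\Phi_0(\nu)\ge r\log(1/\nu)+\log\operatorname{cap}-r. \tag{10}
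$$

The function $R(\nu)$ is at most $r$ and increases as $\nu$ decreases. Equations (9) and (10) now imply, as $\nu\to0$,
$$
R(\nu)\to r,\qquad \Phi_\theta(\nu)=r\log(1/\nu)+O(1). \tag{11}
$$
This proves the trace formula. Applying (7) to $U^*$ gives $\operatorname{range}Q_j^*\subseteq U_j^*$.

For the reverse inclusion, fix $0\ne v\in U_j^*$ and put $q(\nu)=v^{\mathsf T}Q_jv$. Attach a new scalar factor to $j$ alone, by a strong edge with block $sv^{\mathsf T}$, where $0\le s\le1$. Every maximizer in (3) contains $U^*$, so at $s=1$ the new factor lowers $\delta$ by one. By (11), the free energy increases by $\log(1/\nu)+O(1)$ between $s=0$ and $s=1$.

On the new edge $Y_e=1/\nu$, so its factor term and edge term in (8) cancel. With $\sigma=s^2/\nu$, the derivative of the free energy in $\sigma$ is therefore $v^{\mathsf T}Q_j^{(\sigma)}v$, computed in the enlarged system. This is at most $q(\nu)$ by Lemma 2. It is also at most $1/\sigma$, since $(Q_j^{(\sigma)})^{-1}\succeq I+\sigma vv^{\mathsf T}$. Thus
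$$
\log(1/\nu)-O(1)\le\int_0^{1/\nu}\min\{q(\nu),1/\sigma\}\,d\sigma\le1+\log\big(1+q(\nu)/\nu\big).
$$
It follows that $\nu+q(\nu)$ is bounded away from zero, so $v^{\mathsf T}Q_j^*v>0$. Hence $Q_j^*$ is positive definite on $U_j^*$. ∎

### D. Proof of Corollary 1

Say that a function is *comparable to* $H\succeq0$ if its Hessian lies between $\alpha H$ and $\beta H$. Comparability is preserved by sums and affine substitutions.

Suppose that $W(x,w)$ is comparable to $H$, with $H_{ww}\succ0$. Then $-\log\int e^{-W}dw$ is comparable to the Schur complement of $H_{ww}$. Indeed, a shift of $w$ linear in $x$ makes $H$ block diagonal. The lower bound then follows from Prékopa's theorem that marginals of log-concave functions are log-concave, and the upper bound follows from Hölder's inequality. Moreover, a density whose potential is comparable to $H\succ0$ has covariance between $H^{-1}/\beta$ and $H^{-1}/\alpha$, by the Cramér–Rao and Brascamp–Lieb inequalities [28].

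Assume inductively that the potential contributed by each edge to its variable is comparable to $J_e(t-1)$. The covariance bound at time $t$ follows, and each strong variable-to-factor potential is comparable to $X_e(t)^{-1}$.

The matrix $Q_i^p$ lies between $1/\beta$ and $1/\alpha$ times its value in the Gaussian model, so the two have the same range. Write $z_i=\widehat p_i+w$, with $w$ in this range. By the marginalization rule, each strong factor-to-variable potential is comparable to $J_e(t)$. Also, $Q_i^s$ is the Hessian in $\widehat p_i$ of the negative log partition function of the factor, so it lies between $\alpha P_i(t)^{-1}$ and $\beta P_i(t)^{-1}$. The weak contributions are therefore comparable to $J_e(t)$ as well. This closes the induction, and Theorem 1 gives the last assertion. ∎

## Appendix B: Proof of the Rank Bound

Fix $\nu>0$, make all edges strong, and let $X_e,Y_e,J_e,K_e,Q_j$ be the fixed point. Define
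$$
H_j=I+\frac1{t+1}\sum_{e\sim j}J_e.
$$
Consider (2) with the new prior $x_j\sim\mathcal N(0,H_j^{-1})$. Its BP recursion is Algorithm 1 with $H_j$ in place of $I$ in Step 1. We mark its iterates by tildes.

Put $c_s=(s+1)/(t+1)$. We claim that
$$
\widetilde J_e(s)\succeq c_sJ_e\qquad(-1\le s\le t-1). \tag{12}
$$
This holds at $s=-1$. If it holds at $s-1$, then, since $c_s\le1$,
$$
\widetilde X_e(s)^{-1}
=H_j+\sum_{e'\sim j,\;e'\ne e}\widetilde J_{e'}(s-1)
\succeq I+c_s\sum_{e'\sim j,\;e'\ne e}J_{e'}
\succeq c_sX_e^{-1}.
$$
Hence $\widetilde K_e(s)\preceq c_s^{-1}K_e$ on every edge, and
$$
\widetilde Y_e(s)^{-1}\preceq\nu I+c_s^{-1}\sum_{e'\sim i,\;e'\ne e}K_{e'}\preceq c_s^{-1}Y_e^{-1}.
$$
This proves (12). In particular,
$$
\widetilde Q_j(t)^{-1}\succeq H_j+\frac t{t+1}\sum_{e\sim j}J_e=Q_j^{-1}. \tag{13}
$$

The graph is bipartite and has no cycle of length at most $4t$. The ball of radius $2t$ about $j$ is therefore a tree, and it contains every neighbor of each of its factors. By exactness of BP on trees, $\widetilde Q_j(t)$ is the covariance of $x_j$ given the measurements in this ball.

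Conditioning on the remaining Gaussian measurements can only decrease that covariance. Thus, with $H=\operatorname{diag}(H_j)$ and $\Sigma=(H+A^{\mathsf T}A/\nu)^{-1}$, inequality (13) gives
$$
\Sigma_{jj}\preceq\widetilde Q_j(t)\preceq Q_j.
$$

The positive definite matrix $H^{1/2}\Sigma H^{1/2}$ has the eigenvalue one with multiplicity $N-\operatorname{rank}A$. Therefore, by (5),
$$
N-\operatorname{rank}A\le\operatorname{tr}(H\Sigma)\le\sum_j\operatorname{tr}(H_jQ_j)
=N-R(\nu)+\frac{R(\nu)}{t+1}.
$$
So $\operatorname{rank}A\ge tR(\nu)/(t+1)$ for every $\nu>0$. Letting $\nu\to0$ and using (11) proves Theorem 3. ∎

## Appendix C: Proof of the Iteration Bounds

### A. Upper Bound

The first inequality in Theorem 4(a) follows from (7). For the second, keep only the $r$ rows of the submatrix in Fact 2. This preserves $r$ and can only increase $D$, so we may assume $M=r$. By monotonicity in the noise, we may also take $\nu=a\exp(-L)$ with $L=\sqrt{\Lambda t}$.

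Equation (5) gives $R(s)\le ra/s$, so $\Phi_\theta(a)\le r$ by (9). Since $R$ is nonincreasing and $\operatorname{cap}\ge1$, inequality (10) yields
$$
L\,R(\nu)\ge\Phi_\theta(\nu)-\Phi_\theta(a)\ge r(L-\Lambda).
$$
Thus $D(\infty,\nu)-\delta\le r\Lambda/L$. By (6) and Hadamard's inequality,
$$
D(t,\nu)-D(\infty,\nu)\le\frac rt\log(1+a/\nu)\le\frac{r(L+1)}t.
$$
The two errors sum to at most $2r\sqrt{\Lambda/t}+r/t\le3r\sqrt{\Lambda/t}$. ∎

### B. Lower Bound

Divide the rows and the columns into $\ell$ classes of five. A row of class $k$ has entries $1$ in column class $k$, entries $b$ in column class $k-1$ if $k\ge2$, and zeros elsewhere. The diagonal is a perfect matching, so $r=N$.

Fix any partition. Every row has at least five nonzero entries, so each iterate extends continuously to $\nu=0$, where part (a) still holds. Suppose that $D(T,\nu)<1$ for some $\nu>0$. Then $T\ge1$ and $D(T,0)<1$, and we work at $\nu=0$ from now on. Define
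$$
q_e(t)=Q_j(t)J_e(t-1),\qquad p_e(t)=K_e(t)/P_i(t).
$$

*No edge dominates a node.* We show that $p_e,q_e\le1/2$ at all times. Suppose that all $q_e(t)\le1/2$ and that the $Q_j(t)$ within each class differ by a factor of at most two. Both statements hold at $t=0$.

Then $Q_j\le X_e\le2Q_j$ at time $t$. The five values $K_e$ from one column class into a given row are thus within a factor of four, which gives $p_e(t)\le1/2$. The values $P_i$ within a class are within a factor of two, and $1/P_i\le Y_e\le2/P_i$. The same reasoning at the columns gives both hypotheses at time $t+1$.

*Precision grows slowly.* We have
$$
X_e(t)J_e(t-1)=\frac{q_e(t)}{1-\theta_eq_e(t)},\qquad
X_e(t)J_e(t)=\frac{p_e(t)}{1-\theta_ep_e(t)}.
$$
Since $J_e$ increases, $p_e\ge q_e$. Since both are at most $1/2$, the two expressions differ by at most $4(p_e-q_e)$. Also $\sum_ep_e=N$ and $\sum_eq_e=N-D(t,0)$. Hence
$$
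\sum_j\log\frac{Q_j(t)}{Q_j(t+1)}\le\sum_{e=(i,j)}Q_j(t)\big(J_e(t)-J_e(t-1)\big)\le4D(t,0).
$$
Summing over $t<T$ and applying part (a) gives
$$
-\sum_j\log Q_j(T)\le4N+24N\sqrt{\Lambda T}\le28N\sqrt{\Lambda T}. \tag{14}
$$

*Much precision is needed.* Work at time $T$ and fix $k\ge2$. On the edges at columns of class at least $k$, the $q_e$ sum to more than $5(\ell-k+1)-1$, and hence so do the $p_e$. All these edges meet rows of class at least $k$, whose total $p$-weight is $5(\ell-k+1)$. The edges from row class $k$ to column class $k-1$ therefore have total $p$-weight less than one.

Some row of class $k$ consequently gives weight less than $1/5$ to column class $k-1$. If $W_k$ is the sum of $Q_j(T)$ over class $k$, the bounds $Q_j\le X_e\le2Q_j$ imply $b^2W_{k-1}\le W_k/2$. Since $W_\ell<1$,
$$
-\sum_j\log Q_j(T)\ge\frac{N(\ell-1)}2\log(2b^2)\ge\frac{N^2\Lambda}{140}.
$$
Here we used $\ell-1\ge N/10$ and $\Lambda\le7\log(2b^2)$. Comparison with (14) gives $T\ge N^2\Lambda/3920^2$. ∎
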